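# Synthesising Succinct Near-Optimal Schedulers for Sporadic Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online scheduler for sporadic real-time tasks on a multiprocessor is a winning strategy in a safety game whose arena is exponential in the description of the tasks. Antichain heuristics often shrink this game and its strategies, but give no polynomial guarantee. We show that an arbitrarily small increase in speed removes the explosion. We consider constrained-deadline tasks with real release times, on any number of identical processors, with free preemption and migration. Our algorithm either establishes that no online scheduler meets all deadlines at speed $1$, or outputs one that does so at speed $1+\varepsilon$. Its running time is $2^{\mathrm{poly}(1/\varepsilon)}$ times a fixed polynomial in the input size. The size of the scheduler and the cost of each of its decisions obey the same bound. The result extends to integer release times when all deadlines are at least $3/\varepsilon$.

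## 1 Introduction

A sporadic task $(C,D,T)$ releases jobs at unpredictable instants, at least $T$ apart. Each job must receive $C$ units of processing within time $D$. Given such tasks and $m$ processors, the *online feasibility* problem asks for a scheduler that meets every deadline without knowing future releases. For integer release times, Bonifaci and Marchetti-Spaccamela [4] solved it by a safety game of exponential size.

Geeraerts, Goossens and Stainer [10] used this game to motivate a general question. When a safety game is given implicitly, can a winning strategy be computed *efficiently* and stored *succinctly*? They proved that minimising the support of a strategy is NP-complete, and proposed antichain heuristics based on alternating simulations. These were developed further for scheduling in [9]. Neither work gives a subexponential bound on the running time or on the size of the scheduler.

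Some approximation is needed, since the exact problem is coNP-hard on one processor [6]. The customary remedy is to allow faster processors. On one processor, any speed $1+\varepsilon$ permits a polynomial-time test [1]. On $m$ processors, the best published polynomial-time guarantee that we know is $2-1/m+\varepsilon$, with Earliest Deadline First (EDF) as the scheduler [5]. Better online algorithms are known for arbitrary job sets [2, 14]. They are compared with a clairvoyant schedule, and need speeds bounded away from $1$. Clairvoyance helps even for sporadic tasks [8], so we compete instead with the best *online* scheduler for the given tasks.

**Theorem 1.** *Consider constrained-deadline sporadic tasks with real release times on identical processors, with free preemption and migration. There is an algorithm that, given a task system $\tau$, the number $m$ of processors and a rational $\varepsilon\in(0,1)$, either*

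1. *correctly reports that no online scheduler meets all deadlines at speed $1$, or*
2. *outputs an online scheduler that meets all deadlines at speed $1+\varepsilon$.*

*It runs in time $2^{\mathrm{poly}(1/\varepsilon)}|\tau|^{O(1)}$, where $|\tau|$ is the binary size of the input. The scheduler plans one quantum of length $\Omega(\varepsilon\min_i D_i)$ at a time. Its memory and its computation per quantum obey the same bound.*

A small example shows the difficulty. Take $m=2$, two tasks $(1,2,2)$ and one task $(H,H,H)$ with $H$ huge. Running the short jobs one after the other leaves a processor to the long job, and all deadlines are met. EDF runs the short jobs side by side and needs a speed close to $3/2$. Thus distant time scales cannot be scheduled independently. Yet the short jobs need very little information: it is enough to know that a first spare processor is valuable and a second is worthless.

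We turn this information into a list of *prices*. Section 3 reduces the task system to a *kernel* with boundedly many tasks at each time scale. Section 4 cuts the scales into bands and associates with each band games whose size depends only on $\varepsilon$. In these games the opponent chooses prices as well as releases, and the faster tasks are summarised by one linear inequality. Section 5 shows that the strategies of either player can be composed across all scales, with small total error. Section 6 gives some consequences.

We borrow linear grouping from bin packing [7] and shifting from [12]. Our rule for setting prices follows Blackwell's approachability [3] and the max-weight analysis of queues [16]. Computing a nearly best online algorithm is the aim of the competitive-ratio approximation schemes of [11], which treat cost objectives. The recent scheme for pinwheel scheduling [13] concerns recurrent tasks, but has no adversarial releases.

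## 2 Preliminaries

*Tasks and schedulers.* A task system consists of $n$ triples $(C_i,D_i,T_i)$ of positive rationals with $D_i\le T_i$. A sequence of releases at non-negative real times is *legal* if the releases of task $i$ are at least $T_i$ apart. A job released at $r$ is *active* throughout its *window* $[r,r+D_i)$, even if it completes early.

A schedule at speed $s$ gives each active job a measurable rate in $[0,s]$, with total rate at most $sm$. A *scheduler* maps legal sequences to schedules. It is always online: the rates at time $t$ depend only on the releases up to $t$. It is *correct* if each job receives work at least $C_i$ in its window. If a correct scheduler exists, $\tau$ is *online feasible at speed $s$*. Every schedule on actual processors has this form. Conversely, rates that are constant on an interval and known at its start are realised by McNaughton's wrap-around rule [15].

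*Constants.* It suffices to reach speed $1+O(\varepsilon)$. We assume that $k=1/\varepsilon\ge 32$ is a power of two, and put
$$F=k^6,\qquad M=k^{10},\qquad \eta=M^{-3},\qquad N=M^8 .$$
For $x>0$ let $g(x)=\varepsilon 2^{\lfloor\log_2x\rfloor}$, so that $\varepsilon x/2<g(x)\le\varepsilon x$. We call $x$ *round* if it is a multiple of $g(x)$. Every interval $(t/2,t]$ contains exactly $k$ round numbers.

*Kernels.* A *kernel* is a finite family of tasks $(\pi,D,T)$, where $D\le T$, the deadline $D$ is round, and the *cap* $\pi$ is a round number in $[1,M]$. Releases and windows are as above. A job may run at any rate in $[0,\pi]$, and the total rate is at most $M$. A *$\rho$-scheduler* gives every job work at least $\rho D$ in its window. A legal sequence is *aligned* if every task releases only at multiples of $g(D)$.

*Games.* We use finite acyclic turn-based games in which Player $A$ minimises, and Player $B$ maximises, a final cost in $\mathbb Q\cup\{\pm\infty\}$. Backward induction gives the value and optimal memoryless strategies for both players. If the final states with cost above the value are declared bad, the optimal strategies of $A$ are winning strategies in a safety game in the sense of [10].

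## 3 Succinct task systems

Our first step removes the dependence on $m$ and on the sizes of individual tasks.

**Proposition 1.** *Assume $C_i\le D_i$ for all $i$. In time polynomial in $|\tau|$ and $k$, one can compute a kernel $K$ such that:*

1. *if $\tau$ is online feasible at speed $1$, then $K$ has a $(1-3\varepsilon)$-scheduler;*
2. *for $0<\rho\le1$, a $\rho$-scheduler for the aligned sequences of $K$ yields a correct scheduler for $\tau$ at speed $(1+O(\varepsilon))/\rho$, which runs at most $n+1$ copies of it.*

We shall slice the tasks and regroup the slices into bundles. This leaves a small remainder at each time scale, and over many scales the remainders may make up most of the load. The next lemma shows that they seldom exceed their long-run bound by much.

**Lemma 1.** *Consider tasks with $D_1\le D_2\le\cdots$ and $D_i\le T_i$, and masses $v_i\ge0$ such that $\sum_{i\le j}v_iD_i\le\omega D_j$ for all $j$. Let $W_j=\sum_{i\le j}v_iD_i/T_i$. Fix a legal sequence, and let $\mu_j(t)$ be the total mass of the tasks $i\le j$ that have an active job at time $t$. For every integer $p\ge0$ and every interval $I$ of length $D_j$,*
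$$\int_I\mu_j(t)^p\,dt\le(W_j+3p\omega)^pD_j .$$

*Proof.* We use induction on $p$, the case $p=0$ being trivial. Put $\kappa=3(p-1)\omega$. The difference $\mu_i^p-\mu_{i-1}^p$ is at most $pv_i\mu_i^{p-1}$ in the windows of task $i$, and is zero elsewhere. At most $D_j/T_i+2$ of these windows meet $I$. Applying the induction hypothesis to each of them gives
$$\int_I\mu_j^p\le\sum_{i\le j}p\,v_i\Big(\frac{D_j}{T_i}+2\Big)D_i\,(W_i+\kappa)^{p-1}.$$
Let $X=W_j+\kappa+\omega$. Since $W_i-W_{i-1}\le v_i\le\omega$, the terms containing $D_j/T_i$ sum to at most $D_j\int_0^{W_j}p(w+\kappa+\omega)^{p-1}dw\le D_jX^p$. The other terms sum to at most $2p\omega D_jX^{p-1}$. The total is at most $D_j(X+2\omega)^p$. ∎

*Rounding.* Let $D_i'$ be the largest round number not exceeding $(1-\varepsilon)D_i$. Let $T_i'$ be the largest multiple of $g(D_i')$ not exceeding $T_i$. Then $D_i'\ge(1-2\varepsilon)D_i$, $T_i'\ge(1-\varepsilon)T_i$ and $D_i'\le T_i'$.

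We measure the rate $\xi$ of a job of task $i$ in units of $C_i/D_i$, and give the task *mass* $u_i=MC_i/(mD_i)$. The job then needs $\int\xi\ge D_i$ and creates *load* $u_i\xi$. Speed $s$ means that $\xi\le sD_i/C_i$ and that the total load is at most $sM$. Let $\pi_i$ be the minimum of $M$ and the least round number that is at least $D_i/C_i$.

*Bundle tasks.* A *class* consists of all tasks with the same pair $(\pi_i,D_i')=(\pi,D)$. Sort a class by non-decreasing period $T_i'$, and represent its tasks by consecutive half-open intervals $I_i$ of lengths $u_i$, starting at $0$. For every integer $j\ge k$ such that $[j,j+1)$ is entirely covered, $K$ receives the *bundle task* $j$ of this class. It has cap $\pi$ and deadline $D$. Its period is the largest $T'_i$ such that $I_i$ meets $[j,j+1)$.

*Steady tasks.* The *weight* of a class is $\sum_i|I_i\cap[0,k)|\,D/T_i'$, which is at most $k$. For each cap $\pi$, sort its classes by deadline and cut them into consecutive *groups* $\Gamma_1,\Gamma_2,\ldots$, closing a group as soon as its weight reaches $F$. Every group has weight below $F+k$. Every group but the last has weight at least $F$, and hence contains at least $k^5$ distinct round deadlines.

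Suppose that $\Gamma_{h+2}$ exists. Its least deadline is then at least $2^{k^4}$ times the largest deadline of $\Gamma_h$. So there is a power of two $P_h$ such that $D\le\varepsilon P_h$ throughout $\Gamma_h$, and $P_h\le\varepsilon D/2$ throughout $\Gamma_{h+2}$. We add to $K$ the *steady tasks* of $\Gamma_h$, which are $F$ copies of $(\pi,P_h,P_h)$. In all, $K$ has at most $2nM$ tasks.

*Proof of Proposition 1(1).* Compress the time axis of a correct scheduler by the factor $1-2\varepsilon$. We obtain a speed-$1$ scheduler $\mathcal S$ that accepts the periods $T_i'$ and gives each job $\int\xi\ge(1-2\varepsilon)D_i'$ within time $D_i'$.

Given a legal sequence of $K$, we generate a random sequence for $\mathcal S$. Each task $i$ draws a uniform point of $I_i$.

- If the point lies in the interval $[j,j+1)$ of a bundle task, task $i$ releases whenever that bundle task does.
- If the point lies in $[0,k)$, task $i$ releases every $T_i'$ time units. Its first release is uniform among the multiples of $g(D_i')$ in $[0,T_i')$.
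- Otherwise it never releases.

There are finitely many outcomes, and all respect the periods $T_i'$. We run $\mathcal S$ on each of them.

A bundle job runs at a rate equal to the expected load of the jobs it triggers. Their expected total mass is $1$, so it receives work at least $(1-2\varepsilon)D$. Its rate is at most $M$. If $\pi<M$, its rate is also at most $\pi$, because then $D_i/C_i\le\pi$ throughout the class.

Now let $\Gamma_h$ have steady tasks. Let $\varphi\ge F$ be its weight and $\zeta(t)$ the expected load of its periodically released jobs. Every active steady job of $\Gamma_h$ runs at rate $\zeta(t)/\varphi$, so together they use at most $\zeta(t)$. This rate is at most $M$. If $\pi<M$, it is at most $\pi$, since a periodic task is active at time $t$ with probability at most $D_i'/T_i'$. An interval of length $P_h$ contains in expectation at least $(P_h-D_i')/T_i'$ whole windows of such a task. The integral of $\zeta$ over the interval is thus at least $(1-2\varepsilon)(1-\varepsilon)\varphi P_h$, as required.

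The total rate is at most the expected load of $\mathcal S$, hence at most $M$. ∎

*Proof of Proposition 1(2).* Postpone each release of task $i$ to the next multiple of $g(D'_i)$, and give the job a window of length $D_i'$. This window lies in the original one, and the periods $T_i'$ are respected. We define a rate for every point of $I_i$, and run the job at the average of these rates. Its load is then their integral over $I_i$.

For each $\theta\in[0,1)$, run a copy of the kernel scheduler. In copy $\theta$, steady tasks release periodically from time $0$. Bundle task $j$ releases whenever the task of its class that contains the point $j+1+\theta$ does, if there is one. That task's period is at least the period of the bundle task, so the sequence is aligned. The point $j+1+\theta$ receives the rate of the bundle job. The copies change only at the fractional parts of the right endpoints of the $I_i$, so at most $n+1$ are distinct.

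It remains to serve the points in $[0,k+1)$. Fix a group $\Gamma_h$, order its tasks by deadline, and put $v_i=|I_i\cap[0,k+1)|$. The round numbers up to $D$ sum to at most $2kD$, so Lemma 1 applies with $\omega=4k^2$. Since each class is sorted by period, $W_i\le(1+\varepsilon)(F+k)$. For $p=k^2$ this gives $W_i+3p\omega\le(1+2\varepsilon)F$. By Markov's inequality, $\mu_i(t)>(1+4\varepsilon)F$ on at most a fraction $(1+\varepsilon)^{-k^2}\le\varepsilon$ of any window of task $i$.

For $h\le2$ let $\zeta_h(t)=1$. For $h\ge3$ let $\zeta_h(t)$ be the rate of the steady tasks of $\Gamma_{h-2}$, averaged over these $F$ tasks and over $\theta$. While task $i$ has an active job, its points in $[0,k+1)$ receive rate $\zeta_h(t)$ if $\mu_i(t)\le(1+4\varepsilon)F$, and rate $0$ otherwise. These points create a total load of at most $(1+4\varepsilon)F\zeta_h(t)$ in the group.

For $h\ge3$, all windows in $\Gamma_h$ start and end at multiples of $P_{h-2}$. So $\mu_i$ is constant on each steady window, and $\zeta_h$ has average at least $\rho$ there. In all cases, then, every point of $I_i$ receives work at least $(1-\varepsilon)\rho D_i'\ge(1-3\varepsilon)\rho D_i$, at rate at most $\pi_i\le(1+\varepsilon)D_i/C_i$.

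There are $k\log_2M+1$ possible caps, and $2F(k\log_2M+1)\le\varepsilon M$. The total load is therefore at most $(1+4\varepsilon)(1+\varepsilon)M$. Dividing all rates by $(1-3\varepsilon)\rho$ completes the proof. ∎

## 4 Structured kernels and priced games

The *duty* of a set of kernel tasks is the sum of their ratios $D/T$. A kernel with a $(1-3\varepsilon)$-scheduler satisfies
$$\sum_{i:\,D_i\le t}D_i\le2Mt\quad\text{for all }t>0,\qquad\qquad\sum_iD_i/T_i\le2M. \tag{1}$$
Both bounds follow by releasing all tasks periodically from time $0$. From now on, tasks are kernel tasks and we assume (1).

*Bands.* Fix a *shift* $a\in\{0,\dots,k-1\}$. For $b\in\mathbb Z$ put
$$\lambda_b=N^{a+kb},\qquad\delta_b=N\lambda_{b-1}.$$
A number *lies in band $b$* if it belongs to $[N^2\delta_b,\lambda_b/N]$. A task is *kept* if its deadline and its period both lie in bands. It then belongs to the band of its deadline. We write $d_b$ for the duty of band $b$.

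By (1), at most $4M$ tasks have their deadline in any interval $(t/2,t]$. So a band has at most $4Mk\log_2N\le M^2$ tasks. For each task of band $b$, the number $\delta_b$ divides $g(D)$, and hence $D$.

*Segments.* Cut the bands, from the lowest non-empty one to the highest, into consecutive *segments* $1,\dots,\bar\sigma$. Each segment starts with one band and is extended as long as its total duty stays at most $\eta$. Thus a segment is a single band or has duty at most $\eta$. Two consecutive segments have total duty above $\eta$, so $\bar\sigma\le4M/\eta+1\le5M^4$. The number of bands is unbounded, but the number of segments depends only on $\varepsilon$.

If segment $\sigma$ consists of the bands $b_0,\dots,b_1$, put $\Delta_{\sigma-1}=\delta_{b_0}$ and $\Delta_\sigma=\delta_{b_1+1}=N\lambda_{b_1}$. For a non-empty band $b$ of this segment, let $c=c(b)$ be the minimum of $b_1$ and the band in which the least period of its tasks lies. Its *frame length* is
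$$E_b=\lambda_{\min(c+1,\,b_1)} .$$
We have $\delta_b\le\delta_c\le E_b/N^2$ and $E_b\le\Delta_\sigma/N$, and every period in the band is at least $N^2\delta_c$. A task of the band is *frequent* if $T\le E_b/N$. Otherwise $T\ge N^3E_b$, and the task is *rare*.

*Price lists.* A *list* $y$ is a finite multiset of pairs $(y_i,\pi_i)$, where $\pi_i$ is a cap and the *price* $y_i$ is a power of $1+\varepsilon$ in $[1/N,1]$. The entries stand for slower jobs that pay for spare capacity. The best revenue from capacity $x$ is
$$Y_y(x)=\max\Big\{\sum_i y_i\xi_i\ :\ 0\le\xi_i\le\pi_i,\ \sum_i\xi_i\le x\Big\}.$$

A *bid vector* $\beta$ gives each active job $j$ of a band a power $\beta_j$ of $1+\varepsilon$ in $[1/(2N),N]$. Put $\nu=\max(1,\max_j\beta_j)$. The list $y\oplus\beta$ is obtained by adding the pairs $(\beta_j,\pi_j)$ to $y$, dividing all prices by $\nu$, and deleting the entries whose price is below $1/N$.

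We define tables $R_\sigma$ on the lists with at most $(\bar\sigma-\sigma)M^2$ entries. Their values are multiples of $1/N$ in $[0,M]$. Intuitively, $R_\sigma(y)$ is the revenue per time unit that can be guaranteed while serving segments $1,\dots,\sigma$. Let $R_0(y)$ be $Y_y(M)$ rounded up to a multiple of $1/N$.

*The game of a band.* Let $b$ be a non-empty band of segment $\sigma$, and write $R=R_{\sigma-1}$. The game $G_b(y)$ has a clock that starts at $0$. It ends once the clock is at least $(1+1/N)E_b$.

In each round, Player $B$ first releases any jobs of the band, possibly none. The releases must respect the periods on this clock, and all windows must end by $(1+1/N)E_b$. Then there are two cases.

- If no job is active, the round is *idle* and the clock advances by $\delta_c$.
- Otherwise the round is *busy*. Player $B$ chooses a bid vector $\beta$. Player $A$ chooses multiples of $1/N$, namely $z_0\in[0,M]$ and $z_j\in[0,\pi_j]$ for each active job $j$, subject to
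$$\frac1\nu\Big(z_0+\sum_j\beta_jz_j\Big)\le R(y\oplus\beta)+\eta. \tag{2}$$
Job $j$ is credited with $z_j\delta_b$, Player $A$ incurs the *loss* $(R(y)-z_0)\delta_b$, and the clock advances by $\delta_b$.

The cost of a play is $+\infty$ if some job is credited with less than $(1-3\varepsilon)D$. Failing that, it is $-\infty$ if a rare task has released a job. In all other cases it is the total loss. Thus $A$ must always be ready for rare tasks, but $B$ gains from them only by causing a deadline miss.

Write the value of the game as $\ell_b(y)E_b$. Since $B$ may release nothing, $\ell_b(y)\ge0$. In a play without rare jobs, the busy rounds last at most
$$\sum_{i\text{ frequent}}D_i\Big(\frac{(1+1/N)E_b}{T_i}+1\Big)\le(1+2/N)\,d_bE_b. \tag{3}$$
Hence $\ell_b(y)\le2Md_b$ whenever it is finite. If all these values are finite, we let $R_\sigma(y)$ be the least non-negative multiple of $1/N$ that is at least
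$$R(y)-(1-2\eta)\sum_b\ell_b(y), \tag{4}$$
where $b$ ranges over the non-empty bands of the segment.

**Lemma 2.** *Each table has $2^{\mathrm{poly}(k)}$ entries, and each game has $2^{\mathrm{poly}(k)}$ states.*

*Proof.* There are $O(k^2\log^2k)$ possible pairs, and each occurs at most $5M^6$ times in a list. A play has at most $N^{2k}$ idle rounds. Each task releases at most $N^{2k}$ jobs, and each job lasts at most $N^k$ rounds.

A state records the numbers of idle and busy rounds so far, and the same two numbers at the last release of each task. It also records the credits, the sum of the values $z_0$, and the pending bids. These are $O(M^2)$ items with $N^{O(k)}$ possible values each. ∎

## 5 Efficient computation of succinct schedulers

*The algorithm.* It has three steps.

1. Reject if $C_i>D_i$ for some task of $\tau$. Otherwise compute $K$, and reject if (1) fails.
2. For each shift, compute $R_0,R_1,\dots,R_{\bar\sigma}$ in turn by solving all games $G_b(y)$. Reject if some value is $+\infty$.
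3. Output an optimal strategy of $A$ for each game.

We prove its correctness in two parts. The first uses the strategies of $B$ to justify rejections. The second assembles the strategies of $A$ into a scheduler.

**Proposition 2.** *If $K$ has a $(1-3\varepsilon)$-scheduler, then all games have finite value.*

*Proof.* Fix a shift and such a scheduler $\mathcal S$. Let $L_\sigma(t)$ be the total rate it gives to segments $1,\dots,\sigma$. These segments are *at rest* at time $t$ if none of their rare tasks has released a job, and each of their frequent tasks has released only at times at most $t-T$. We show by induction on $\sigma$ that $R_\sigma$ is defined and has the following property.

> Take a list $y$, a time $t$, and a legal sequence with no release after $t$ in which segments $1,\dots,\sigma$ are at rest at $t$. One can legally add releases of these segments in $[t,t+\Delta_\sigma)$ so that they are at rest at $t+\Delta_\sigma$ and
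> $$\int_t^{t+\Delta_\sigma}Y_y(M-L_\sigma)\le R_\sigma(y)\Delta_\sigma .$$

This is clear for $\sigma=0$. Let $\sigma\ge1$, and write $\Delta=\Delta_\sigma$ and $R=R_{\sigma-1}$. Since $\mathcal S$ is online, adding later releases does not change earlier rates.

*Construction.* Each non-empty band $b$ of the segment has a private clock. On this clock it plays $G_b(y)$ successively
$$q_b=\left\lfloor\frac{(1-\eta)\Delta}{(1+2/N)E_b}\right\rfloor\ge1$$
times, allotting time $(1+2/N)E_b$ to each play. Player $B$ plays optimally, and his releases are added to the sequence.

If some band is about to play a busy round, we select one such band. It plays until its next idle round or the end of its play, while the other private clocks are stopped. We fill each of its busy rounds with $\delta_b/\Delta_{\sigma-1}$ applications of the induction hypothesis to $y\oplus\beta$. If no band is about to play a busy round, we apply the induction hypothesis once to $y$, and all private clocks advance by $\Delta_{\sigma-1}$.

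The moves of $A$ are read from $\mathcal S$. After a busy round, let $z_j$ be the average of the rate $\xi_j$ of job $j$, and let $z_0$ be the average of $Y_y(M-L_\sigma)$. Round both up to multiples of $1/N$. During the round no other band of the segment has an active job, so $L_\sigma=L_{\sigma-1}+\sum_j\xi_j$. Hence, at every instant,
$$\frac1\nu\Big(Y_y(M-L_\sigma)+\sum_j\beta_j\xi_j\Big)\le Y_{y\oplus\beta}(M-L_{\sigma-1})+\frac MN ,$$
where the last term accounts for deleted entries. We average this over the round and use the induction hypothesis. Rounding adds at most $(M^2+1)/N$, so (2) holds.

*Legality.* Real time runs at least as fast as a private clock, and the two advance together during the windows of that band. Releases in successive plays of a band are at least $E_b/N$ apart. So frequent tasks respect their periods.

Consider the plays in the order in which they end, and suppose that no earlier one contained a rare job. Every rare task has then released at most once, so the sequence built so far is legal. Hence $\mathcal S$ serves all jobs of the play that has just ended, and its cost is not $+\infty$. This cost is at least $\ell_b(y)E_b\ge0$. It follows that $\ell_b(y)$ is finite, that the play contains no rare job, and that its loss is at least $\ell_b(y)E_b$. Starting from the empty sequence, this proves finiteness for every $y$.

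*Duration and revenue.* By (3), the clock of band $b$ is stopped for at most $\Delta\sum_{b'\ne b}d_{b'}\le\eta\Delta$. So all allotted times expire by $t+\Delta$, and the segment is then at rest. We fill any remaining time using the induction hypothesis for $y$.

Outside busy rounds we have $L_\sigma=L_{\sigma-1}$. The integral is therefore at most $R(y)\Delta-\sum_bq_bE_b\ell_b(y)$. Finally $q_bE_b\ge(1-\eta-3/N)\Delta\ge(1-2\eta)\Delta$, and (4) gives the property. ∎

*The scheduler for one shift.* Now suppose that all values are finite, and consider an aligned sequence. The *frames* of band $b$ are the intervals between consecutive odd multiples of $E_b/2$. We ignore the tasks that are not kept, and the jobs whose window is not contained in a frame of their band.

A *$\sigma$-slot* is an interval between consecutive multiples of $\Delta_\sigma$. At the start of each $\sigma$-slot, segment $\sigma$ receives a list whose entries name distinct active jobs of higher segments. The top segment always receives the empty list. A fictitious segment $0$ runs the jobs of its list $y$ at rates attaining $Y_y(M)$, by serving the highest prices first. Every segment $\sigma\ge1$ proceeds as follows.

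- In each frame, band $b$ plays $G_b(y)$ with the optimal strategy of $A$. Here $y$ is the received list if the frame lies within a $\sigma$-slot, and the empty list otherwise.
- The releases of $B$ are the actual ones. A gap of length $t$ in which the band has no active job is represented by $\lceil t/\delta_c\rceil$ idle rounds.
- In each $(\sigma-1)$-slot, the lowest band of the segment with an active job is *in control*, and passes down its current list $y\oplus\beta$. If there is no such band, the received list is passed down unchanged.

These releases are allowed in the game. Gaps are only lengthened, so periods are respected. A frame contains at most $2M^2E_b/(N^2\delta_c)$ jobs, so the total lengthening before the end of its last job is at most $E_b/N$.

It remains to choose the bids. A *busy period* of a band is a maximal run of busy rounds in a frame. The band keeps a counter $Q_0$, set to $1$ at the start of each busy period. It also keeps a counter $Q_j$ for each active job, set to $1$ at its release. The bid $\beta_j$ is the largest power of $1+\varepsilon$ not exceeding $Q_j/Q_0$.

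Define $e_0=1/N$ and $e_\sigma=e_{\sigma-1}+13\eta Md+2/N$, where $d$ is the duty of segment $\sigma$. By (1) and the bound on $\bar\sigma$, all $e_\sigma$ are at most $27/M$. In segment $\sigma$ put $f=e_{\sigma-1}+3\eta M$.

After a busy round, let $x_j$ be the actual average rate of job $j$. Let $x_0$ be the actual revenue $\int\sum_iy_i\xi_i$ of the band's list $y$, counted only while the band is in control, and divided by $\delta_b$. Each counter is updated by $Q_i\leftarrow\max(1,Q_i+\gamma_i)$, where
$$\gamma_0=z_0-x_0-f,\qquad\gamma_j=\frac{z_j}{1+\varepsilon}-x_j-f.$$
Thus a job bids more when its actual work lags behind its credit.

We prove the following invariant by induction on $\sigma$, in two lemmas.

> $(\mathrm{Inv}_\sigma)$ Whatever lists segment $\sigma$ receives, segments $0,\dots,\sigma$ operate as described. In every $\sigma$-slot with received list $y$, the average of $\sum_iy_i\xi_i$ is at least $R_\sigma(y)-e_\sigma$.

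**Lemma 3.** *Assume $(\mathrm{Inv}_{\sigma-1})$, and write $e=e_{\sigma-1}$. In each band of segment $\sigma$, the bids stay in $[1/(2N),N]$. Moreover, the average of $z_0-x_0$ over a busy period is at most $e+4\eta M$. So is the average of $z_j/(1+\varepsilon)-x_j$ over the window of job $j$.*

*Proof.* We show, round by round, that no counter exceeds $N$. This keeps the bids in range.

Consider a busy round of band $b$. The windows of the lower bands of the segment cover at most $\sum_i(\delta_b/T_i+2)D_i$ of it, where $i$ ranges over their tasks. By (1), this is at most $(\eta+4M/N^2)\delta_b\le2\eta\delta_b$. For the rest of the round, band $b$ is in control. By $(\mathrm{Inv}_{\sigma-1})$,
$$\frac1\nu\Big(x_0+\sum_j\beta_jx_j\Big)\ge R_{\sigma-1}(y\oplus\beta)-e-2\eta M .$$
Subtract this from (2). Using $\nu\le1+\sum_j\beta_j$ and $e+2\eta M+\eta\le f-\eta$, we obtain
$$(z_0-x_0-f+\eta)+\sum_j\beta_j(z_j-x_j-f+\eta)\le0 .$$
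Multiply by $Q_0$ and use $Q_j/(1+\varepsilon)\le Q_0\beta_j\le Q_j$. Summing over all counters, we get
$$\sum_iQ_i\gamma_i\le-\eta\sum_iQ_i .$$

Let $\Psi=\sum_iQ_i^2$. There are at most $M^2+1$ counters, $|\gamma_i|\le M+1$, and $\max(1,u)^2\le1+u^2$. After the update and the creation of new counters, and before old ones are discarded, the sum of squares is thus at most
$$\Psi-2\eta\sqrt\Psi+2M^4 .$$
It cannot increase when $\Psi\ge M^{14}$. Hence it never exceeds $M^{14}+2M^4\le N^2$.

It follows that the increments $\gamma_i$ sum to at most $N$ over the lifetime of any counter. Each lifetime has at least $N^2$ rounds. Both averages are therefore at most $f+1/N\le e+4\eta M$. ∎

**Lemma 4.** *$(\mathrm{Inv}_\sigma)$ holds for all $\sigma$.*

*Proof.* The case $\sigma=0$ follows from the definition of $R_0$. Let $\sigma\ge1$ and assume $(\mathrm{Inv}_{\sigma-1})$. By Lemma 3, segment $\sigma$ is well defined. Write $\Delta=\Delta_\sigma$, $R=R_{\sigma-1}$ and $e=e_{\sigma-1}$. Let $d$ be the duty of the segment and $b_1$ its last band.

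Fix a $\sigma$-slot with received list $y$. A frame is *clean* if it lies within this slot and contains no rare job. Let $t_1$ be the total length of the busy rounds in clean frames, summed over the bands. Let $t_2$ be the same sum for the other busy rounds in the slot. As in (3), the frequent jobs of one frame have total window length at most $2d_bE_b$. So $t_1\le2d\Delta$. Also $t_1\le\Delta$, since the segment is a single band or $d\le\eta$.

We next bound $t_2$. The number of frames of band $b$ that meet the slot and are not clean is at most
$$2+M^2\Big(\frac{\Delta}{N^3E_b}+1\Big)\le\frac{3M^2\Delta}{NE_b}.$$
Over all bands, their frequent jobs contribute at most $6M^2d\Delta/N\le\eta d\Delta/2$.

A rare task $i$ of band $b$ contributes at most $(\Delta/T_i+2)D_i$. If $E_b=\lambda_{b_1}$, then $\Delta/T_i\le1$. Otherwise $E_b=\lambda_{c+1}$, and the least period of the band lies in band $c$. In that case
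$$\frac{D_i}{T_i}\le\frac{\lambda_b}{N^4\lambda_{c+1}}=\frac{\lambda_{b-1}}{N^4\lambda_c}\le\frac{d_b}{N^8},$$
because the task of least period has duty at least $N^4\lambda_{b-1}/\lambda_c$. By (1), the deadlines in the segment sum to at most $2M\Delta/N^2$. Altogether,
$$t_2\le(\eta d+6M/N^2)\Delta .$$

We can now add up the revenue. No band is in control for a time of at least $\Delta-t_1-t_2$. The average revenue during that time is at least $\max(0,R(y)-e)$. Since $t_1\le\Delta$ and $R(y)\le M$, this yields at least
$$(R(y)-e)(\Delta-t_1)-Mt_2 .$$
In each clean frame of band $b$ the loss is at most $\ell_b(y)E_b$, and there are at most $\Delta/E_b$ such frames. By Lemma 3, the revenue collected while a band is in control in a clean frame is at least
$$(R(y)-e-4\eta M)\,t_1-\Delta\sum_b\ell_b(y).$$
No revenue is counted twice, because at most one band is in control at a time. The average over the slot is thus at least
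$$R(y)-\sum_b\ell_b(y)-e-9\eta Md-1/N .$$
If $R_\sigma(y)=0$, there is nothing to prove. Otherwise (4) and $\ell_b(y)\le2Md_b$ give $R_\sigma(y)\le R(y)-\sum_b\ell_b(y)+4\eta Md+1/N$, and the invariant follows. ∎

**Proposition 3.** *If the algorithm does not reject, its output defines a $(1-14\varepsilon)$-scheduler for the aligned sequences of $K$.*

*Proof.* Fix a shift. All values are finite, so the optimal strategies of $A$ credit at least $(1-3\varepsilon)D$ to every job that is not ignored. By Lemmas 3 and 4, the actual average rate of such a job is at least $(1-3\varepsilon)/(1+\varepsilon)-28/M\ge1-5\varepsilon$.

Run the schedulers of all $k$ shifts and average their rates. A given number lies outside all bands for at most four shifts. So a task fails to be kept for at most eight shifts.

For the remaining shifts, its frame lengths are distinct powers of $N$, all at least $ND$. If $E<E'$ are two of them, the odd multiples of $E'/2$ are multiples of $E$. They are thus at distance at least $E/2>D$ from the odd multiples of $E/2$. So a window crosses a frame boundary for at most one shift.

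Each job is therefore ignored for at most nine shifts, and receives at least $(1-9\varepsilon)(1-5\varepsilon)D$. ∎

*Proof of Theorem 1.* If $\tau$ is online feasible at speed $1$, Propositions 1(1) and 2 show that the algorithm does not reject. If it does not reject, Propositions 3 and 1(2) give a correct scheduler at speed $1+O(\varepsilon)$. Dividing $\varepsilon$ by a constant gives speed $1+\varepsilon$.

There are polynomially many bands, and all numbers have polynomial bit length. The bounds on the running time and on the output size follow from Lemma 2.

For the implementation, take $g(\min_iD_i')$ as the quantum. All postponed windows and all kernel windows are unions of quanta. At the start of a quantum, every release that affects it is therefore known. The scheduler simulates the quantum for each shift and each of the at most $n+1$ copies. Each simulation covers at most $N^k$ of the shortest slots. It then averages each job's rate over the quantum and applies McNaughton's rule.

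The counters lie in $[1,N]$ and have a common denominator of polynomial bit length. Time is needed only modulo the largest slot length or steady period, all of which are powers of two. This gives the bounds on memory and on computation per quantum. ∎

## 6 Applications

*The least sufficient speed.* Let $s^*$ be the infimum of the speeds at which $\tau$ is online feasible.

**Corollary 1.** *In the model of Theorem 1, a correct scheduler of speed at most $(1+\varepsilon)s^*$ can be computed in time $2^{\mathrm{poly}(1/\varepsilon)}|\tau|^{O(1)}$.*

*Proof.* Let $s_0=\max_iC_i/D_i$. Then $s_0\le s^*\le ns_0$, since every job can be run at the constant rate $C_i/D_i$. For $s=s_0(1+\varepsilon/3)^j$ with $j=0,1,\ldots$, apply Theorem 1 with accuracy $\varepsilon/3$ to the execution times $C_i/s$. The first accepted $s$ is at most $(1+\varepsilon/3)s^*$, and $(1+\varepsilon/3)^2\le1+\varepsilon$. ∎

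*The discrete scheduling game.* In the game of [4, 10], parameters and release times are integers.

**Corollary 2.** *For constrained-deadline systems with integer parameters and all $D_i\ge3/\varepsilon$, Theorem 1 also holds with integer release times. The scheduler produced may preempt between integer instants.*

*Proof.* Put $\alpha=1+\varepsilon/3$, and suppose that some speed-$1$ scheduler is correct for integer releases. Map each real release time $r$ to $\lceil\alpha r\rceil$. Since $(\alpha-1)D_i\ge1$, the new sequence is legal and the new window ends by $\alpha(r+D_i)$. Running its schedule $\alpha$ times faster is correct for real releases at speed $\alpha$.

Now apply Theorem 1 with accuracy $\varepsilon/3$ to the execution times $C_i/\alpha$. A rejection excludes every speed-$1$ scheduler for integer releases. Otherwise we obtain a correct scheduler at speed $\alpha^2\le1+\varepsilon$. ∎

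*Comparison with clairvoyant schedules.* Suppose that some online algorithm of speed $\alpha$ schedules every job sequence that has a correct schedule at speed $1$. Apply Theorem 1 to the execution times $C_i/\alpha$. A rejection shows that some legal sequence of $\tau$ cannot be scheduled even with clairvoyance. Otherwise we obtain a scheduler of speed $(1+\varepsilon)\alpha$. Every such bound $\alpha$ thus yields a polynomial-time test with a succinct scheduler, whatever the complexity of the algorithm that achieves it.

*Limits.* The dependence on $\varepsilon$ is far too large for direct use, and we have not tried to optimise it. The proof does not cover deadlines that exceed periods. It also leaves open the discrete game with deadlines below $3/\varepsilon$.
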